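# Pinned: Lower Bounds for No-Regret Learning Rate Tuners

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanic tunes the learning rate of a base optimizer by letting an online learner rescale the optimizer's total displacement. We show that the learner's regret guarantee itself limits how close this can come to manual tuning, even if the learner knows the objective.

We first give a convex function of three variables on which any tuner with bounded regret against the scale zero, wrapped around gradient descent with any schedule, needs $\Omega(\mu^{-2})$ steps to get the error below $\mu/2$. A hand-picked learning rate needs $O(\mu^{-1})$ steps with linear decay and $O(\log(1/\mu))$ with geometric decay.

We then study momentum SGD with standard non-increasing schedules, on Lipschitz convex problems that satisfy curvature and noise conditions. A parameter-free regret bound forces the final scale to be essentially the distance travelled divided by $\sqrt T$. For a power-law regression model with polynomially decaying schedules, we find the best error exponent that such a tuner can achieve. Outside one critical line of parameters, it is strictly worse than the exponent of manual tuning.

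## 1 Introduction

Consider minimizing $F(\mathbf x)=\mathbb E_{\mathbf z}[f(\mathbf x,\mathbf z)]$ from stochastic gradients, starting at the origin. The Mechanic wrapper of Cutkosky, Defazio and Mehta [1] divides this task between two algorithms. In round $t=1,\dots,T$:

1. BASE supplies its total displacement $\boldsymbol\Delta_t$, with $\boldsymbol\Delta_1=0$.
2. TUNER supplies a scale $s_t\ge0$, and the iterate is $\mathbf x_t=s_t\boldsymbol\Delta_t$.
3. A fresh sample gives $\mathbf g_t=\nabla f(\mathbf x_t,\mathbf z_t)$.
4. BASE receives $\mathbf g_t$, and TUNER receives $h_t=\langle\mathbf g_t,\boldsymbol\Delta_t\rangle$.

The final iterate is $\mathbf x_{T+1}=s_{T+1}\boldsymbol\Delta_{T+1}$. Holding $s_t=s$ fixed runs BASE with learning rate $s$. *Manual tuning* means trying several values of $s$ and keeping the best.

The theory behind Mechanic is a reduction of Cutkosky and Orabona [2]. A TUNER with low regret competes with every fixed scale *on the gradients that the wrapper saw*. For a suitable BASE, this recovers the worst-case bound of tuned SGD up to logarithms. However, a manually tuned run sees different gradients, and it can be far better than its worst-case bound.

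The experiments in [1] find Mechanic close to manual tuning. A later benchmark finds learning-rate-free methods slightly behind a calibrated baseline [3]. It is natural to ask whether a better no-regret TUNER could provably match the manually tuned run. We show that none can.

- **An exponential separation (Section 3).** For gradient descent on a narrow valley, bounded regret against $s=0$ already forces $\Omega(\mu^{-2})$ steps, whatever the schedule. Manual tuning with geometric decay needs $O(\log(1/\mu))$.
- **The scale is pinned (Section 4).** Take momentum SGD with a non-increasing schedule that keeps a constant fraction of its peak until mid-training. On convex problems satisfying our curvature and noise conditions, a parameter-free regret bound forces $s_t=\|\mathbf x_t\|\,T^{-1/2\pm o(1)}$ throughout the second half of training, with high probability.
- **A worse scaling law (Section 5).** For median regression with power-law features and a polynomially decaying schedule, we determine the optimal last-iterate exponent among these tuners. Their scale is too large on some of these tasks and too small on others. With Hadamard features, the result also covers Adam.

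These results concern tuners that have a regret guarantee. No such guarantee is proved in [1] for the simplified tuner used in its experiments (see Appendix A).

Earlier lower bounds for parameter-free optimization compare with the *worst-case* rate of a tuned method. Their gaps are logarithmic when the Lipschitz constant is known [4, 5], and can be polynomial when the size of the gradients or the noise is also unknown [5, 6, 7]. They work by hiding a parameter from the algorithm. Here nothing is hidden: the Lipschitz constant and the distance to the solution are known constants, and the benchmark is the actual error of the tuned run.

The closest results in spirit are the conflict between cumulative and simple regret in bandits [8], and lower bounds for online learners that cannot forget [9, 10]. The scale in Section 4 is the one that DoG chooses by design [11]. It arises from growth of $\|\boldsymbol\Delta_t\|$, much like the growth of weight norms in scale-invariant networks [12].

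## 2 Background: No-Regret Tuners

We let TUNER know the problem, the horizon and the whole past, including $\boldsymbol\Delta_t$. We constrain only its regret. Define
$$M_t=\max\{1,\|\boldsymbol\Delta_1\|,\dots,\|\boldsymbol\Delta_t\|\},\qquad Z_t=-\sum_{i\le t}h_i .$$

For $\epsilon\ge0$ and $\Lambda\ge1$, call a tuner **$(\epsilon,\Lambda)$-no-regret** if, for all gradients of norm at most 1 and all $t\le T$,
$$\sum_{i\le t}h_is_i\le\epsilon,\tag{1}$$
$$\sum_{i\le t}h_i(s_i-1)\le\epsilon+\Lambda\sqrt T\,M_t.\tag{2}$$

Since $|h_i|\le M_t$ for $i\le t$, this asks for less than the parameter-free bound $\epsilon+\tilde O\big(|s|\sqrt{\sum h_i^2}\big)$ against all comparators $s$, which is used in [1, Sections 2.2 and 3.1]. The bound $M_t$ is available before $s_t$ is chosen, so standard betting methods [13, 14] achieve $\epsilon=1$ and $\Lambda=O(\log T)$ for the base algorithms of Section 4. Appendix B.5 recalls the argument.

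All our lower bounds start from the identity $s_th_t=\langle\mathbf g_t,\mathbf x_t\rangle$, which turns (1) into a constraint on the iterates.

**Lemma 1.** *If (1) holds for all $t\le T$ and $1\ge\omega_1\ge\dots\ge\omega_t\ge0$, then for every $\mathbf u$,*
$$\sum_{i\le t}\omega_i\langle\mathbf g_i,\mathbf x_i-\mathbf u\rangle\le\epsilon+\Big\langle-\sum_{i\le t}\omega_i\mathbf g_i,\ \mathbf u\Big\rangle .$$

*Proof.* Put $\omega_{t+1}=0$. Summation by parts gives
$$\sum_{i\le t}\omega_is_ih_i=\sum_{k\le t}(\omega_k-\omega_{k+1})\sum_{i\le k}s_ih_i\le\epsilon.\qquad\blacksquare$$

## 3 An Exponential Separation

For $\mu\in(0,1/4]$, define
$$F_\mu(v,w,y)=|y|+\mu\max\{0,\ 2-4v,\ 1+v-w\}.$$
This is a valley with steep walls and a nearly flat floor. It is convex and $\sqrt2$-Lipschitz, equals $2\mu$ at the origin, and attains its minimum $0$ at $(1/2,3/2,0)$.

Gradients are exact. The oracle differentiates the first listed piece that attains the maximum, and uses $\operatorname{sign}(0)=1$ for $|y|$.

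### 3.1 The lower bound

To make progress, $\boldsymbol\Delta_t$ must turn toward the $w$ axis. It turns only in rounds with a large scale, and in those rounds the iterate bounces between the walls. Condition (1) limits the total amount of bouncing.

**Theorem 1.** *Let BASE be $\boldsymbol\Delta_{t+1}=c_t(\boldsymbol\Delta_t-\eta_t\mathbf g_t)$, with arbitrary $\eta_t\ge0$ and $c_t>0$. Consider any run on $F_\mu$ with scales $s_t\ge0$ that satisfies (1) for all $t\le T$, with $\epsilon\le1/(120\mu)$. If*
$$T<\frac1{240\mu^2},$$
*then $F_\mu\ge\mu/2$ at $\mathbf x_{T+1}$ and at every convex combination of $\mathbf x_1,\dots,\mathbf x_T$.*

The theorem applies run by run, so the schedule and the scales may be adaptive or even clairvoyant. The factors $c_t$ allow weight decay and projection onto a ball around the origin.

*Proof.* Divide $\boldsymbol\Delta_t$ and $\eta_t$ by $\prod_{i<t}c_i$, and multiply $s_t$ by the same product, as in [15]. This leaves $\mathbf x_t$ and $s_th_t$ unchanged, so we may assume $c_t=1$.

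Suppose the conclusion fails. The inequality $F_\mu<\mu/2$ implies $w-v>1/2$. Hence some iterate has $w_t-v_t>1/2$, where either $t\le T$, or $t=T+1$ and $|y_t|<\mu/2$.

Let $N$ and $P$ be the sums of $\eta_i$ over the rounds $i<t$ that use the second and third piece, respectively. Write $Y_i$ for the last coordinate of $\boldsymbol\Delta_i$. Then
$$\boldsymbol\Delta_t=\big(\mu(4N-P),\ \mu P,\ Y_t\big).$$
From $s_t\mu(2P-4N)>1/2$ we get $N<P/2$ and $s_t>1/(4\mu P)$.

Let $I$ be the set of rounds $i<t$ that use the first or third piece. In such a round, either $2-4v_i\le0$ or $5v_i\ge1+w_i\ge1$, so $v_i\ge1/5$. Also $v_i\le4\mu Ns_i\le2\mu Ps_i$. Therefore
$$s_i\ge\frac1{10\mu P}\qquad\text{for all }i\in I\cup\{t\}.$$

Each step changes $Y_i$ by exactly $\pm\eta_i$. Thus $|Y_{i+1}|-|Y_i|$ is at least $\eta_i-2|Y_i|$, and also at least $-\eta_i$. Using the first bound on $I$ and the second elsewhere gives
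$$|Y_t|+2\sum_{i\in I}|Y_i|\ge P-N\ge P/2 .$$

If $t\le T$, it follows that $\sum_{i\le t}|y_i|\ge1/(40\mu)$. If $t=T+1$, then $|Y_t|=|y_t|/s_t\le2\mu^2P\le P/8$, and so $\sum_{i\in I}|y_i|\ge3/(160\mu)$. In both cases $\sum_{i\le T}|y_i|\ge1/(60\mu)$.

By convexity, $s_ih_i\ge F_\mu(\mathbf x_i)-F_\mu(0)\ge|y_i|-2\mu$. Condition (1) now gives
$$\frac1{60\mu}\le\epsilon+2\mu T<\frac1{60\mu},$$
a contradiction. $\blacksquare$

The bound is tight up to logarithms, by the guarantee for a projected BASE in [1, Section 2.2].

### 3.2 Manual tuning

**Theorem 2.** *Run $\mathbf x_{t+1}=\mathbf x_t-s\eta_t\mathbf g_t$ on $F_\mu$ for $T\ge400$ steps, with any $s$ such that $10<s\mu\sum_t\eta_t\le100$. The following bounds hold.*

| Schedule | $\eta_t$ | $F_\mu(\mathbf x_{T+1})$ | Steps to error below $\mu/2$ |
|---|---|---|---|
| Linear | $(T+1-t)/T$ | $O(\mu^{-1}T^{-2})$ | $O(\mu^{-1})$ |
| Cosine | $\cos^2\frac{\pi(t-1)}{2T}$ | $O(\mu^{-1}T^{-3})$ | $O(\mu^{-2/3})$ |
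| Geometric | $0.995^{\,t-1}$ | $O(\mu^{-1}0.995^T)$ | $O(\log(1/\mu))$ |

Some power of ten lies in this range of $s$, so a coarse grid suffices. The proof combines the classical perceptron argument with the classical behavior of decaying steps on a sharp function [16].

*Proof.* Put $\theta=\max\{1,16\mu s\}$, $\mathbf q_t=(v_t,w_t)$ and $\mathbf q^*=(\theta,3\theta)$. Both nonconstant pieces of the maximum are at most $-\theta$ at $\mathbf q^*$, and their gradients have squared norm at most 16. While the maximum is positive,
$$\begin{aligned}\|\mathbf q_{t+1}-\mathbf q^*\|^2&\le\|\mathbf q_t-\mathbf q^*\|^2-2\theta\mu s\eta_t+16(\mu s\eta_t)^2\\&\le\|\mathbf q_t-\mathbf q^*\|^2-\theta\mu s\eta_t .\end{aligned}$$
If it stayed positive for all $T$ rounds, we would have $\mu s\sum\eta_t\le10\theta=\max\{10,160\mu s\}$. This is impossible, because $\mu s\sum\eta_t>10$ and $\sum\eta_t>160$. Once the maximum is zero, $\mathbf q_t$ stops moving. Hence $F_\mu(\mathbf x_{T+1})=|y_{T+1}|$.

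Now $|y_{t+1}|=\big||y_t|-s\eta_t\big|$. By induction, $|y_{t+1}|\le s\eta_t$ as long as each step is at least half the previous one. This holds throughout for the linear and geometric schedules.

For the cosine schedule it holds through round $T-2$. Since $|y_{t+1}|\le\max\{|y_t|,s\eta_t\}$, we get $|y_{T+1}|\le s\eta_{T-2}\le23s/T^2$. Substituting the upper bound on $s$ gives the table. $\blacksquare$

## 4 The Scale Is Pinned

We now identify the scale that a no-regret tuner must use on a broad class of noisy problems.

### 4.1 The base algorithm

From here on, BASE is SGD with a fixed momentum $\beta\in[0,1)$ and a non-increasing schedule $\alpha_t\ge0$:
$$\mathbf m_t=\beta\mathbf m_{t-1}+(1-\beta)\mathbf g_t,\qquad\boldsymbol\Delta_{t+1}=\boldsymbol\Delta_t-\alpha_t\mathbf m_t,\qquad\mathbf m_0=0 .$$

The total weight eventually given to $\mathbf g_t$ is $\eta_t=(1-\beta)\sum_{r=t}^T\beta^{r-t}\alpha_r$. This sequence is non-increasing, lies between $(1-\beta)\alpha_t$ and $\alpha_t$, and has $\eta_{T+1}=0$. We normalize the schedule so that $\eta_1=1$.

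Put $\mathbf D_t=-\sum_{i<t}\eta_i\mathbf g_i$ and $B=\beta/(1-\beta)$. Unrolling the update gives $\boldsymbol\Delta_t=\mathbf D_t+\eta_t\sum_{i<t}\beta^{t-i}\mathbf g_i$. For gradients of norm at most 1, it follows that
$$\|\boldsymbol\Delta_t-\mathbf D_t\|\le B\eta_t.\tag{3}$$

### 4.2 Regular problems

For $K\ge1$, call a problem **$K$-regular** if it has the following properties.

- **(R1)** Each $f(\cdot,\mathbf z)$ is convex, nonnegative and 1-Lipschitz, with $f(0,\mathbf z)\le K$. The objective $F$ has a minimizer $\mathbf u$ with $\|\mathbf u\|\le K$.
- **(R2)** For some $R\in(0,K]$, the truncated excess loss $\ell(\mathbf x,\mathbf z)=\min\{f(\mathbf x,\mathbf z)-f(\mathbf u,\mathbf z),R\}$ and its mean $\rho(\mathbf x)$ satisfy $\mathbb E[\ell(\mathbf x,\mathbf z)^2]\le K\rho(\mathbf x)$.
- **(R3)** There is a unit vector $\mathbf e$ such that, whenever $\rho(\mathbf x)\le1/K$,
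$$\|\mathbf x\|\ge\tfrac1K,\qquad\mathbb E\langle\mathbf e,\nabla f(\mathbf x,\mathbf z)\rangle^2\ge\tfrac1K,\qquad\langle\mathbf e,\mathbf x\rangle^2+\langle\mathbf e,\nabla F(\mathbf x)\rangle^2\le K\rho(\mathbf x).$$

Here $\nabla F=\mathbb E\nabla f$. Condition (R2) is a Bernstein condition. Condition (R3) says that the origin is not already a solution, and that one direction orthogonal to $\mathbf u$ has both curvature and noise.

For example, take a problem in dimension at least two that satisfies (R1) with $\mathbf u\ne0$. Suppose that near $\mathbf u$ the function $F$ is $C^2$, and that its Hessian and the gradient covariance are uniformly positive definite. Then the problem is regular for some $K$ (Appendix B.2).

**Theorem 3.** *Fix $K$ and $\beta$. Run the base algorithm above on a $K$-regular problem, with $\eta_{\lceil T/2\rceil}\ge1/K$. Let the tuner be $(\epsilon,\Lambda)$-no-regret, where $\Lambda=o(T^{1/6})$ and $\epsilon=o(\sqrt T/\Lambda)$. Then with probability $1-o(1)$, for all $\lceil T/2\rceil<t\le T+1$,*
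$$\langle\boldsymbol\Delta_t,\mathbf u\rangle\ge\frac{c\sqrt T}{\Lambda}\qquad\text{and}\qquad\|\boldsymbol\Delta_t\|\le C\Lambda\sqrt T,$$
*where $c,C>0$ depend only on $K$ and $\beta$. In particular,*
$$\frac1{C\Lambda}\cdot\frac{\|\mathbf x_t\|}{\sqrt T}\ \le\ s_t\ \le\ \frac{K\Lambda}{c}\cdot\frac{\|\mathbf x_t\|}{\sqrt T}.$$

The proof is in Appendix B.1. Each of the two comparators gives one side.

If $\boldsymbol\Delta_t$ were much longer than $\sqrt T$, the scale $1$ would have earned more than any tuner can earn on nonnegative losses, contradicting (2). So the scale is at least about $1/\sqrt T$ near the solution.

At that scale, noise in the direction $\mathbf e$ causes a total excess loss of about $\sqrt T$. By Lemma 1, $\langle\boldsymbol\Delta_t,\mathbf u\rangle$ must stay above this accumulated loss. The displacement can therefore never shrink again, which caps the scale.

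## 5 Scaling Laws

We apply Theorem 3 to median regression with Zipf-distributed features, a model in the style of [17].

Fix $a>1$ and $b>1$. Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_d$ be an orthonormal basis of $\mathbb R^d$, with $T\le d\le2T$. A sample consists of an index $j$, drawn with probability $\lambda_j\propto j^{-a}$, and independent noise $\xi$, uniform on $[-1,1]$. Its loss is
$$f(\mathbf x;j,\xi)=|\langle\boldsymbol\phi_j,\mathbf x\rangle-u_j-\xi|,\qquad u_j=\begin{cases}\tfrac12\,j^{-(1+a(b-1))/2}&j\text{ odd},\\0&j\text{ even}.\end{cases}$$
Thus half of the features are irrelevant, and a larger $b$ gives an easier task. Write $\operatorname{Err}_t=F(\mathbf x_t)-\min F$.

The schedule is non-increasing, with $\alpha_t\asymp((T+1-t)/T)^p$ for a fixed $p>0$. Linear decay has $p=1$ and cosine decay has $p=2$. Set
$$\kappa=\max\Big\{\frac1a,\ \frac1{p+1}\Big\}.$$

**Theorem 4.** *For this problem and schedule, with the base algorithm of Section 4.1:*

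*(a) Some fixed scale achieves $\mathbb E[\operatorname{Err}_{T+1}]=O\big(T^{-b/(b+\kappa)}\log T\big)$.*

*(b) Every $(\epsilon,\Lambda)$-no-regret tuner with $\epsilon,\Lambda\le T^{o(1)}$ has*
$$\mathbb E[\operatorname{Err}_{T+1}]\ge T^{-\min\{b,\,2-\kappa\}/2-o(1)}.$$

*(c) Some $(O(\log T),O(\log^3T))$-no-regret tuner has*
$$\mathbb E[\operatorname{Err}_{T+1}]\le T^{-\min\{b,\,2-\kappa\}/2+o(1)}.$$

The proof is in Appendices B.2–B.5. Fixed-learning-rate results like (a) are known for least squares [18, 19, 20], and we include a proof only to cover this loss and momentum. The new statements are (b) and (c).

Manual tuning has a strictly better exponent unless $b+\kappa=2$. When $b+\kappa<2$, the pinned scale is too small and rare features are not learned. When $b+\kappa>2$, it is too large and the schedule cannot remove the noise in time.

| Schedule | $a$ | $b$ | Manual tuning | Best no-regret tuner |
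|---|---|---|---|---|
| Cosine | $3$ | $7/6$ | $T^{-7/9}$ | $T^{-7/12}$ |
| Cosine | $3$ | $5/3$ | $T^{-5/6}$ | $T^{-5/6}$ |
| Linear | $5/4$ | $16/5$ | $T^{-4/5}$ | $T^{-3/5}$ |

*Table 1: Rates from Theorem 4, up to factors $T^{o(1)}$.*

**Adam.** Let $d$ be a power of two, and let the $\boldsymbol\phi_j$ be the normalized rows of a Hadamard matrix. Almost surely, every entry of every gradient is $\pm d^{-1/2}$. Adam's bias-corrected second moment is then always $1/d$. So Adam without weight decay is exactly momentum SGD with a schedule proportional to $\alpha_t/(1-\beta^t)$. That schedule satisfies our assumptions, and Theorem 4 applies after normalizing $\eta_1=1$.

## 6 Conclusion

Low regret over the scale recovers the tuned worst-case bound. In the settings above, it also prevents the wrapper from matching the tuned run. Sharper regret bounds cannot help, since they still imply (1) and (2). Closing the gap requires relaxing these conditions or changing the base algorithm or the wrapper.

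Two questions remain. Does resetting the reference point during training allow a tuner to reach the exponent in Theorem 4(a)? And what replaces Theorem 3 under weight decay, which lets the displacement shrink?

## A Limitations

We do not show that the two specific tuners in [1] satisfy (1). The practical one discounts and truncates its reward. The bound for the theoretical one has an extra term caused by clipping, because it does not use the advance bound $M_t$. Theorem 1 applies to any run of either tuner on which (1) holds with the stated $\epsilon$.

Theorems 3 and 4 exclude warm-up and weight decay, although Theorem 1 allows both. Theorem 4 concerns the last iterate, and its extension to Adam relies on Hadamard features. The function in Section 3 depends on the target accuracy, whereas the model in Section 5 depends on $T$ only through its dimension. All our problems are convex.

## B Theoretical Analysis

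Throughout, $T$ is large and $n=\lceil T/2\rceil$. Constants $c,C>0$ may change between lines, but do not depend on $T$, $d$ or the tuner. We write $\mathbb E_t$ for expectation given everything before the sample of round $t$.

### B.1 Proof of Theorem 3

**Step 1: the displacement is short.** Expanding the square and using (3),
$$\|\mathbf D_{t+1}\|^2\le(1+2B)T-2\sum_{i\le t}\eta_ih_i\le(1+2B)T+2\max_{i\le t}Z_i.\tag{4}$$
The second inequality holds because summation by parts writes $-\sum_{i\le t}\eta_ih_i$ as a convex combination of $Z_1,\dots,Z_t$.

By convexity, $-s_ih_i\le f(0,\mathbf z_i)-f(\mathbf x_i,\mathbf z_i)\le K$. With $M=M_{T+1}$, condition (2) therefore gives $Z_t\le\epsilon+\Lambda\sqrt TM+KT$. By (3) and (4), $M^2\le CT+C\Lambda\sqrt TM$. So on every run,
$$M\le C\Lambda\sqrt T.\tag{5}$$

**Step 2: the displacement dominates the accumulated loss.** Put $\ell_t=\ell(\mathbf x_t,\mathbf z_t)$, $\rho_t=\rho(\mathbf x_t)\ge0$ and $L_t=\sum_{i\le t}\eta_i\rho_i$.

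Since $f(\mathbf u,\mathbf z)\le2K$, we have $|\ell_t|\le2K$. Let $\theta=1/(2K)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (R2),
$$\mathbb E_te^{-\theta\eta_t\ell_t}\le1-\theta\eta_t\rho_t+\theta^2\eta_t^2K\rho_t\le e^{-\theta\eta_t\rho_t/2}.$$
Thus $\exp\big(\theta(L_t/2-\sum_{i\le t}\eta_i\ell_i)\big)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$.

Convexity gives $\ell_i\le\langle\mathbf g_i,\mathbf x_i-\mathbf u\rangle$. On this event, Lemma 1 therefore yields
$$L_t/2\le\langle\mathbf D_{t+1},\mathbf u\rangle+\epsilon+2K\log T\qquad\text{for all }t\le T.\tag{6}$$
In particular, $L_T\le C\Lambda\sqrt T$ by (5).

**Step 3: the accumulated loss is large.** Call round $t$ *good* if $\rho_t\le1/K$. Since $\sum_{t\le n}\rho_t\le KL_n$, at most $K^2L_n$ of the first $n$ rounds are not good.

Let $Y_t=\langle\mathbf e,\mathbf D_t\rangle$. In a good round, (R3) gives $s_t\ge1/(KM)$, and hence
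$$|Y_t|\le B+|\langle\mathbf e,\mathbf x_t\rangle|/s_t\le B+CM\sqrt{\rho_t}.\tag{7}$$

On the event (6), some $t_*\in(T/4,n]$ has $\rho_{t_*}\le C\Lambda/\sqrt T$. That round is good, so $Y_{t_*}^2\le C\Lambda^3\sqrt T=o(T)$. Expanding $Y_{t_*}^2$ gives
$$\sum_{t<t_*}\eta_t^2\langle\mathbf e,\mathbf g_t\rangle^2=Y_{t_*}^2+2\sum_{t<t_*}\eta_tY_t\langle\mathbf e,\mathbf g_t\rangle.\tag{8}$$

The terms on the left lie in $[0,1]$ and have conditional mean at least $K^{-3}$ in good rounds. On the event (6), all but $o(T)$ of the first $T/4$ rounds are good. By Azuma's inequality, the left side is at least $cT$ with probability $1-o(1)$.

We split the sum on the right into three parts.

- Rounds that are not good contribute at most $(M+B)K^2L_n\le CML_n$.
- By (7) and (R3), the conditional means of the good rounds contribute at most
$$\sum_{t\le n}(B+CM\sqrt{\rho_t})\sqrt{K\rho_t}\le C\sqrt{TL_n}+CML_n=o(T)+CML_n.$$
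- The centered terms of the good rounds form a martingale. On the event (6), its predictable variance up to round $n$ is at most $C(T+M^2L_n)\le C\Lambda^3T^{3/2}=o(T^2)$. Stop it before its variance exceeds this deterministic bound. Kolmogorov's maximal inequality shows that it is $o(T)$, uniformly up to round $n$, with probability $1-o(1)$.

Hence (8) gives $ML_n\ge cT$, and (5) gives $L_n\ge c\sqrt T/\Lambda$.

The sequence $L_t$ is non-decreasing, and $\epsilon+\log T=o(\sqrt T/\Lambda)$. So (6) and (3) give $\langle\boldsymbol\Delta_t,\mathbf u\rangle\ge c\sqrt T/\Lambda$ for all $t>n$. The bounds on $s_t=\|\mathbf x_t\|/\|\boldsymbol\Delta_t\|$ follow. $\blacksquare$

### B.2 Checking regularity

**The example of Section 4.2.** Put $r=\|\mathbf x-\mathbf u\|$. Local curvature and convexity give $F(\mathbf x)-F(\mathbf u)\ge c\min\{r^2,r\}$, where we may take $c\le1$.

For $r\le R$ there is no truncation and $\mathbb E\ell^2\le r^2$. For $r>R\ge1$, the excess loss is at most $r$ and has mean at least $cr$. It is therefore at least $cr/2$ with probability at least $c/2$. It is also bounded below by a constant, so $\rho\ge c^2R/4-C\ge1$ for large $R$.

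This proves (R2) for large $K$. It also shows that small $\rho$ forces $r^2\le C\rho$, which gives (R3) for any unit vector $\mathbf e\perp\mathbf u$.

**The regression model.** From now on, use coordinates in the basis $(\boldsymbol\phi_j)$ and put $r_j=x_j-u_j$. Integrating over $\xi$ gives
$$F(\mathbf x)-\min F=\sum_j\lambda_jH(r_j),\qquad H(r)=\begin{cases}r^2/2&|r|\le1,\\|r|-1/2&|r|>1.\end{cases}$$
Moreover, $\mathbb E_tg_{t,j}=\lambda_jH'(r_{t,j})$ and $\mathbb E_tg_{t,j}^2=\lambda_j$.

Condition (R1) holds uniformly in $d$ because $b>1$. Take $R=1$. Given the index $j$, we have $|\ell|\le\min\{|r_j|,1\}$. The mean of $\ell$ is $r_j^2/2$ for $|r_j|\le1$, and $\ell$ does not decrease as $|r_j|$ grows beyond 1. Thus
$$\mathbb E\ell^2\le\sum_j\lambda_j\min\{r_j^2,1\}\le2\rho .$$
This gives (R2). Since $u_1=1/2$ and $u_2=0$, it also gives (R3) with $\mathbf e=\boldsymbol\phi_2$.

### B.3 Proof of Theorem 4(a)

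**Lemma 2.** *For a fixed scale $s\in[1/T,\,1/(1+B)]$ and $\tau=sT$,*
$$\mathbb E[\operatorname{Err}_{T+1}]\le C\Big(\tau^{-b}+\frac{\tau^\kappa\log T}{T}\Big).$$

*Proof.* Fix $j$, and write $\lambda=\lambda_j$, $\gamma_t=s\eta_t$ and $\zeta_t=sD_{t,j}-u_j$. By (3), $|r_{t,j}-\zeta_t|\le B\gamma_t$, and $r_{T+1,j}=\zeta_{T+1}$.

When $|\zeta_t|>1+Bs$, any step in this coordinate points toward zero. Hence $|\zeta_t|\le2$ always, and so $\zeta_tH'(r_{t,j})\ge\zeta_t^2/2-2B\gamma_t$. Therefore
$$\mathbb E_t\zeta_{t+1}^2\le(1-\lambda\gamma_t)\zeta_t^2+(1+4B)\lambda\gamma_t^2.$$
With $\Gamma_t=\sum_{i\ge t}\gamma_i$, unrolling gives
$$\mathbb E\zeta_{T+1}^2\le u_j^2e^{-c\lambda\tau}+C\sum_t\lambda\gamma_t^2e^{-\lambda\Gamma_t}.$$

Let $q=p/(p+1)$. The shape of the schedule gives $\gamma_t\le Cs(\Gamma_t/\tau)^q$, so $\gamma_te^{-\lambda\Gamma_t/2}\le Cs(\lambda\tau)^{-q}$. Comparison with an integral gives $\sum_t\lambda\gamma_te^{-\lambda\Gamma_t/2}\le2$. The last sum above is thus at most $Cs(\lambda\tau)^{-q}$. It is also at most $s\lambda\tau$.

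Multiplying by $\lambda_j$ and summing over $j$,
$$\mathbb E[\operatorname{Err}_{T+1}]\le C\sum_jj^{-1-ab}e^{-c\tau j^{-a}}+\frac CT\sum_j\min\big\{(\tau j^{-a})^{1/(p+1)},(\tau j^{-a})^2\big\}.$$
Split both sums at $j=\tau^{1/a}$. The first is $O(\tau^{-b})$ and the second is $O(\tau^\kappa\log T)$. $\blacksquare$

Part (a) follows by taking $\tau=T^{1/(b+\kappa)}$.

### B.4 Proof of Theorem 4(b)

Let $\mathcal E$ be the event of Theorem 3. The tail of $\mathbf u$ decays polynomially. So for some $J_0\le T^{o(1)}$, the coordinates $j>J_0$ contribute at most half of the theorem's lower bound on $\langle\boldsymbol\Delta_t,\mathbf u\rangle$, by (5) and Cauchy–Schwarz. On $\mathcal E$, for $t>n$, we then have
$$\sum_{j\le J_0}u_j\Delta_{t,j}\ge T^{1/2-o(1)}.$$
Multiply by $s_t$ and use $|x_{t,j}|\le1+\operatorname{Err}_t/\lambda_j$. This gives
$$s_t\le T^{-1/2+o(1)}(1+\operatorname{Err}_t)\qquad\text{on }\mathcal E,\text{ for }n<t\le T+1.\tag{9}$$

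Fix a small $\delta>0$ and put $J=T^{(1/2+\delta)/a}$. Every $j\in[J,2J]$ has $\lambda_j\asymp T^{-1/2-\delta}$.

**Step 1: rare features are not learned.** Suppose $b<2-\kappa$, so that $b+1/a<2$. Take an odd $j\in[J,2J]$ and write $Y_t=D_{t,j}$.

Since $H'$ is non-decreasing and $s_t\ge0$,
$$-\Delta_{t,j}H'(s_t\Delta_{t,j}-u_j)\le u_j\Delta_{t,j}.$$
Together with (3), this gives
$$\mathbb E_tY_{t+1}^2\le Y_t^2+2\lambda_ju_j|Y_t|+(1+4B)\lambda_j.$$
Hence $m=\max_t(\mathbb EY_t^2)^{1/2}$ satisfies $m^2\le2T\lambda_ju_jm+CT\lambda_j$. Using $u_j^2\asymp\lambda_j^{b-1+1/a}$, we get
$$\frac m{u_j}\le2T\lambda_j+C\sqrt T\,\lambda_j^{(2-b-1/a)/2}\le T^{1/2-\delta'}$$
for some fixed $\delta'>0$.

Recall that $x_{T+1,j}=s_{T+1}Y_{T+1}$. By Markov's inequality and (9), with probability $1-o(1)$ either $\operatorname{Err}_{T+1}>1$ or $|x_{T+1,j}|\le u_j/2$. Let $I_j$ indicate this event. Since $\sum_j\lambda_ju_j^2\le1$, every run satisfies $\operatorname{Err}_{T+1}\ge\sum_jI_j\lambda_ju_j^2/8$. Therefore
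$$\mathbb E[\operatorname{Err}_{T+1}]\ge cJ^{-ab}=cT^{-b/2-b\delta}.\tag{10}$$

**Step 2: late noise survives.** The remaining steps hold for every $b>1$. Take an even $j$ and a window made of the last $k\le T-n$ rounds, starting at $t_1=T+1-k$. Define
$$V_j=\lambda_j\sum_{t=t_1}^T\eta_t^2,\qquad\Theta_j=\lambda_j\sum_{t=t_1}^T\eta_ts_t.$$

**Lemma 3.** *If $\lambda_jk\ge1$ and $\mathbb E[\mathbf 1_{\mathcal E}\Theta_j]=o(1)$, then $\Pr\big[|D_{T+1,j}|\ge\sqrt{V_j}/4\big]\ge c$.*

*Proof.* Choose a deterministic $\theta\to0$ with $\Pr[\Theta_j>\theta]=o(1)$. Write $Y_t=D_{t,j}$ and $U=|Y_{t_1}|+\sqrt{V_j}$. Since $V_j\asymp\lambda_jk\eta_{t_1}^2$, we have $\eta_{t_1}\le C\sqrt{V_j}\le CU$.

We compare with a walk that has no drift. Let $(j_t,\xi_t)$ be the sample of round $t$, and set
$$g_t^\circ=-\mathbf 1[j_t=j]\operatorname{sign}(\xi_t),\qquad S_t=-\sum_{t_1\le i<t}\eta_ig_i^\circ.$$
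Since $u_j=0$, the values $g_{t,j}$ and $g_t^\circ$ differ only when $j_t=j$ and $\xi_t$ lies between $0$ and $x_{t,j}$. Thus
$$\mathbb E_t|g_{t,j}-g_t^\circ|\le\lambda_js_t(|Y_t|+B\eta_{t_1}).$$

Let $\sigma$ be the first round $t$ of the window at which $|Y_t|>U/\sqrt\theta$ or $\lambda_j\sum_{i=t_1}^t\eta_is_i>\theta$. Set $\sigma=T+1$ if there is none. Both conditions are determined before the sample of round $t$. Hence
$$\mathbb E_{t_1}\sum_{t_1\le t<\sigma}\eta_t|g_{t,j}-g_t^\circ|\le\theta\big(U/\sqrt\theta+CU\big)=o(1)\,U.$$

With probability $1-o(1)$, the following three statements hold:

- the sum inside this expectation is at most $U/4$, by Markov's inequality;
- $\max_t|S_t|\le(\theta^{-1/2}-2)U$, by Kolmogorov's inequality;
- $\Theta_j\le\theta$.

Together they rule out both stopping conditions. So $\sigma=T+1$, and $|Y_{T+1}-Y_{t_1}-S_{T+1}|\le U/4$.

The variable $S_{T+1}$ is symmetric and independent of $Y_{t_1}$. It has variance $V_j$ and fourth moment at most $3V_j^2+\eta_{t_1}^2V_j\le CV_j^2$. By the Paley–Zygmund inequality, with probability at least $c$ we have $|S_{T+1}|\ge\sqrt{V_j}/2$ and $S_{T+1}Y_{t_1}\ge0$. In that case $|Y_{t_1}+S_{T+1}|\ge U/2$. Intersecting the two events proves the lemma. $\blacksquare$

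**Step 3: two windows.** Let $k_0=\lceil T^{1-1/(2p+2)}\rceil$ and $t_0=T+1-k_0$, so that $k_0\eta_{t_0}\asymp\sqrt T$. Apply Lemma 1 with $\omega_t=\max\{\eta_t,\eta_{t_0}\}$. By (3) and (5), its right side is at most
$$\epsilon+\|\mathbf u\|\big(\|\mathbf D_{t_0}\|+k_0\eta_{t_0}\big)\le T^{1/2+o(1)}.$$
Each $s_th_t$ lies in $[-K,\epsilon+KT]$, so we may take expectations. By convexity,
$$\sum_{t\le T}\omega_t\,\mathbb E[\operatorname{Err}_t]\le T^{1/2+o(1)}.\tag{11}$$

We use Lemma 3 in two ways.

*One frequent feature.* Take $j=2$ and $k=\lfloor k_0T^{-\delta}\rfloor$. In this window $\eta_t\le CT^{-p\delta}\omega_t$, and the $\omega_t$ sum to $O(\sqrt T)$. By (9) and (11), $\mathbb E[\mathbf 1_{\mathcal E}\Theta_2]\le T^{-p\delta+o(1)}$. Moreover,
$$\lambda_2V_2\asymp k^{2p+1}T^{-2p}\asymp T^{1/(2p+2)-(2p+1)\delta}.$$

*Many rare features.* Take the even $j\in[J,2J]$ and $k=T-n$. By (9) and (11), $\mathbb E[\mathbf 1_{\mathcal E}\Theta_j]\le T^{-\delta+o(1)}$, uniformly in $j$. Moreover,
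$$\sum_j\lambda_jV_j\asymp JT^{-2\delta}\ge T^{1/(2a)-2\delta}.$$

For either choice, let $I_j$ indicate the event in Lemma 3. If $\|\mathbf x_{T+1}\|<1/4$, the first coordinate alone gives $\operatorname{Err}_{T+1}\ge\lambda_1/32$. Otherwise, (5) gives $s_{T+1}\ge c/(\Lambda\sqrt T)$. Since $V_j\le T$, both cases imply
$$\operatorname{Err}_{T+1}\ge\frac c{\Lambda^2T}\sum_jI_j\lambda_jV_j.$$
Taking expectations and using the better of the two choices,
$$\mathbb E[\operatorname{Err}_{T+1}]\ge T^{-1+\kappa/2-O(\delta)-o(1)}.\tag{12}$$

Use (10) when $b<2-\kappa$, and (12) otherwise. Since $\delta$ can be arbitrarily small, part (b) follows. $\blacksquare$

### B.5 Proof of Theorem 4(c)

The tuner plays a fixed scale, and switches to a standard method only if its regret grows too large. We show that on the regression problem it rarely switches.

**A standard fallback.** We use the betting argument of [13]. Take $N=\lceil2\log_2T\rceil$ bettors, each with initial wealth $1/N$. Bettor $i$ stakes the fraction $2^{-i}$ of its wealth while $2^{-i}M_t\le1/2$, and nothing afterwards. The scale $s_t$ is the total stake. The total wealth $1-\sum_{r\le t}s_rh_r$ stays nonnegative, which is (1) with $\epsilon=1$.

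Since $M_t\le T+B$, some fraction $\theta=2^{-i}$ has $\theta\sqrt TM_t\in(1/4,1/2]$. That bettor has been active in every round so far. By $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, its wealth is at least $N^{-1}e^{\theta Z_t-1/4}$. The left side of (2) is therefore at most
$$1+Z_t-N^{-1}e^{\theta Z_t-1/4}\le1+\theta^{-1}\log(N/\theta).$$
This gives $\Lambda=O(\log T)$.

**The tuner.** Play $s=1/(\sqrt T\log^2T)$ for as long as every completed round $t$ satisfies
$$sZ_t\ge-1\qquad\text{and}\qquad Z_t\le\sqrt T\,M_t\log^3T.\tag{13}$$
After the first violation, run a fresh copy of the fallback and finish with $s_{T+1}=0$.

Up to and including the round of that violation, (3) and (4) give $M_t\le C\sqrt T\log^3T$. So each of these rounds has $|sh_t|\le C\log T$, as well as $|h_t|\le M_t$. Adding the regrets of the two phases shows that the tuner is $(O(\log T),O(\log^3T))$-no-regret.

It remains to show that the run with fixed scale $s$ satisfies (13) for all $t$ with probability $1-O(1/T)$. Lemma 2, with $\tau=\sqrt T/\log^2T$, then gives the stated rate.

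**Linearizing the fixed-scale run.** Define $\gamma_t=s\eta_t$, $A=\operatorname{diag}(\lambda_j)$, and
$$\boldsymbol\nu_t=\mathbf g_t-\nabla F(\mathbf x_t),\qquad\Pi_{i,t}=\prod_{i\le r<t}(I-\gamma_rA),\qquad\boldsymbol\psi_t=-\sum_{i<t}\gamma_i\Pi_{i+1,t}\boldsymbol\nu_i.$$

By telescoping, $\sum_{i<t}\lambda_j\gamma_i(\Pi_{i+1,t})_{jj}\le1$. So each $\psi_{t,j}$ is a martingale sum with increments at most $2s$ and predictable variance at most $s$. Freedman's inequality and a union bound give
$$\max_t\|\boldsymbol\psi_t\|_\infty\le C\sqrt{s\log T}$$
with probability $1-O(1/T)$.

When $\|\mathbf x-\mathbf u\|_\infty\le1$, we have $\nabla F(\mathbf x)=A(\mathbf x-\mathbf u)$. If this holds at all earlier iterates, then (3) and the same telescoping sum give
$$\|\mathbf x_t-\mathbf u+\Pi_{1,t}\mathbf u-\boldsymbol\psi_t\|_\infty\le2Bs.\tag{14}$$
Since $\|\mathbf u\|_\infty\le1/2$, induction shows that (14) holds for every $t$. Using $\sum_j\lambda_j=1$, we obtain
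$$-sh_i=\langle A\Pi_{1,i}\mathbf u,(I-\Pi_{1,i})\mathbf u\rangle+\langle\boldsymbol\psi_i,A(2\Pi_{1,i}-I)\mathbf u\rangle-\langle\boldsymbol\nu_i,\mathbf x_i\rangle+O(s\log T).\tag{15}$$

**Summing (15).** For $r<i\le T$, at least half of the steps strictly between $r$ and $i$ have size at least $c\gamma_r$, by the shape of the schedule. Hence $(\Pi_{r+1,i})_{jj}\le e^{-c\lambda_j\gamma_r(i-r-1)}$, and
$$\lambda_j\gamma_r\sum_{i=r+1}^t(\Pi_{r+1,i})_{jj}\le C\min\{1,st\}.\tag{16}$$

Summed over $i\le t$, the first term of (15) is at most $C/s$, by (16) with $r=1$. Each coordinate contributes a nonnegative amount, and the first alone contributes at least $c\min\{s(t-1)^2,1/s\}$.

After exchanging the order of summation, the second term becomes $\sum_r\langle\boldsymbol\nu_r,\mathbf c_{r,t}\rangle$. The vectors $\mathbf c_{r,t}$ are deterministic, and (16) bounds their norms by $C\min\{1,st\}$.

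The third term has increments bounded by $2\|\mathbf x_i\|_\infty\le C\min\{1,st\}$. Here we use $|\zeta_i|\le2$ from the proof of Lemma 2, and $\|\boldsymbol\Delta_i\|\le i+B$.

By Azuma's inequality and a union bound, with probability $1-O(1/T)$ all terms other than the first sum, for every $t$, to at most
$$C\min\{1,st\}\sqrt{t\log T}+Cst\log T$$
in absolute value. This is $o(1)$ for $t\le\log^2T$. For larger $t$, it is smaller than the lower bound on the first term. Therefore $-1\le sZ_t\le C/s$ for all $t$.

For $t\le2/s$, we have $Z_t\le tM_t\le2M_t/s$. For $t>2/s$, inequality (14) gives $x_{t,1}\ge c$, so $M_t\ge c/s$ and $Z_t\le CM_t/s$. Since $1/s=\sqrt T\log^2T$, both conditions in (13) hold. $\blacksquare$
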